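# A COMMON APPROXIMATE MASTER FUND FOR DEVIATION MEASURES IN TYPICAL LARGE LOG-CONCAVE MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Investors who use different deviation measures generally need different master funds. These differences are shown to become negligible in a market of $n$ instruments with log-concave returns, as $n$ grows, when the risk premia point in a typical direction. "Typical" refers to the uniform distribution on directions after the covariance has been normalized. No symmetry, independence or ellipticity is assumed. If $p=o(n/\log n)$, then with high probability the Markowitz fund is within a factor $1+o(1)$ of optimal, simultaneously for all deviation measures built from conditional value-at-risk at tail probabilities of at least $e^{-p}$. The same holds for any fixed law-invariant deviation measure that is continuous on $\mathcal L^2$. The order $n/\log n$ is best possible.

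Under corresponding typicality assumptions, the two-fund theorem holds approximately for these measures, and their thresholds for the risk-free rate lie near the classical one. If the market portfolio is typical, every equilibrium among investors whose normalized law-invariant measures share an $\mathcal L^2$ Lipschitz bound approximately satisfies the capital asset pricing model.

A main ingredient is that, in a large log-concave market, a typical portfolio is nearly independent of every portfolio uncorrelated with it. For measures with such a Lipschitz bound, this also yields a separation theorem when the premia contain an arbitrary systematic part.

**Keywords:** *deviation measures, conditional value-at-risk, one-fund theorem, master fund, basic fund, CAPM, convex order, log-concave distributions, stochastic localization.*

## 1 Introduction

The classical one-fund theorem makes two assertions. An investor who minimizes standard deviation needs only one portfolio of risky instruments, and that portfolio is the same for everyone. The second assertion is what leads to the capital asset pricing model (CAPM).

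Rockafellar, Uryasev and Zabarankin [24] proved that the first assertion survives for general deviation measures, but they had to give up the second. The master fund depends on the measure. The two-fund theorem is lost, and the value of the risk-free rate that separates net long from net short funds can widen into an interval. Equilibria still exist [25], but no common fund explains them. We ask how large these effects are when there are many instruments.

Exact agreement among investors requires special distributions, such as the separating distributions of Ross [26] or the elliptical ones [8]. Separation in large markets has been derived from a factor structure [10]. Here we allow any log-concave distribution. We work with the *depth* $\log(1/\alpha)$ of a tail of probability $\alpha$.

Our main results, Theorems 3 and 4, say that at typical premia no portfolio improves appreciably on the Markowitz fund at any depth up to $o(n/\log n)$. The comparison is made in convex order, so it gives a bound for every law-invariant, lower semicontinuous deviation measure at once. Theorem 5 draws the consequences for two funds and for thresholds. Theorem 7 shows that at depths of a large multiple of $n/\log n$, no common fund need exist, even up to a prescribed constant factor.

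For measures that are uniformly continuous on $\mathcal L^2$ we obtain more. Theorem 1 shows that a typical portfolio acts like a normal instrument independent of the rest of the market. Theorem 2 deduces that if the premia consist of an arbitrary part and a typical part, all these investors can exploit the typical part through one fund. This extends the prescription of Treynor and Black [30] beyond variance. Theorem 6 recovers the CAPM, approximately, for a typical market portfolio.

The closest earlier work lies in probability. Typical marginals of log-concave distributions are nearly normal [17], also in a range of moderate deviations [27]. Such results concern the Markowitz fund alone, whereas its competitors may be chosen after the premia are seen. Hall and Li [16] proved that regression on a typical projection is almost linear, which is an approximate form of Ross's condition, and [28] treats conditional means and variances. Theorem 1 controls the whole joint distribution, uniformly over competing portfolios.

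For deep tails, the recent estimates on mean widths, mean norms and subgaussian directions in [2, 3, 23, 31] determine orders of magnitude. A fund theorem needs the exact leading constant in both a primal and a dual estimate, which Proposition 7 provides. Its proof uses Eldan's stochastic localization [13] and the third-moment bound of Letwin [22], which is closely tied to [9].

The restrictions should be kept in mind. Log-concavity excludes the discrete distributions and option payoffs that [24] allows. Some typicality assumption is unavoidable, since adding independent instruments with zero premia to a small market removes none of the disagreement in it. Finally, the dependence of our constants on the tolerance is not made explicit.

## 2 Deviation and Tail Depth

We work on an atomless probability space. A *deviation measure* is a sublinear functional $\mathcal D:\mathcal L^2\to[0,\infty]$ that is unchanged by adding constants and vanishes exactly on the constants. **Throughout, deviation measures are law-invariant, lower semicontinuous, and finite on bounded random variables.**

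Write $X\preceq Y$ for the convex order: $E\phi(X)\le E\phi(Y)$ for all convex $\phi$. It implies $\mathcal D(X)\le\mathcal D(Y)$; see [11, 15]. Let
$$U_q(X)=\mathrm{CVaR}_{e^{-q}}(-X)$$
be the mean of $X$ over its upper tail of probability $e^{-q}$. For centered variables, the quantile criterion for convex order reads
$$X\preceq Y\iff U_q(X)\le U_q(Y)\ \text{ and }\ U_q(-X)\le U_q(-Y)\quad\text{for all }q\ge\log 2. \tag{1}$$
We write $\mathcal W$ for the quadratic Wasserstein distance. Then $|U_q(X)-U_q(Y)|\le e^{q/2}\mathcal W(X,Y)$.

The letter $N$ denotes a standard normal variable, independent of the returns. The letter $C$ denotes universal constants, and subscripts indicate any further dependence. For $p\ge1$ put
$$N_p^-=\max\{-\sqrt{2p},\min\{N,\sqrt{2p}\}\},\qquad N_p^+=N\max\{1,|N|/\sqrt{2p}\}.$$
Beyond roughly depth $p$, the first variable is cut off and the second has exponential tails. We have $N_p^-\preceq N\preceq N_p^+$, and both bounds tighten as $p$ increases.

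**Definition 1** (tail sensitivity). *The tail ratio of $\mathcal D$ is $\rho_p(\mathcal D)=\mathcal D(N_p^+)/\mathcal D(N_p^-)$.*

(a) *$\mathcal D$ has depth at most $p$ if*
$$\mathcal D(X)=\sup_{\lambda\in\mathcal M}\int\mathrm{CVaR}_\alpha(X-EX)\,\lambda(d\alpha)$$
*for a nonempty set $\mathcal M$ of probability measures on $[e^{-p},1-e^{-p}]$.*

(b) *$\mathcal D$ is $K$-bounded if $\mathcal D(X)\le K\,\mathcal D(N)\,\sigma(X)<\infty$ for all $X$.*

A measure that is finite on $\mathcal L^2$ is continuous, hence $K$-bounded for some $K$. Standard deviation, the semideviations and mean absolute deviation are examples. A $K$-bounded measure with $\mathcal D(N)=1$ is $K$-Lipschitz with respect to $\mathcal W$.

**Proposition 1** (tail ratios). *If $\mathcal D$ has depth at most $p$, then $\rho_p(\mathcal D)\le1+C/\sqrt p$. For each $K$, we have $\rho_p(\mathcal D)\to1$ as $p\to\infty$, uniformly over $K$-bounded measures.*

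**Proof.** For $\log2\le q\le p$, the bound $P\{N>z\}\le e^{-z^2/2}$ gives
$$U_q(N_p^+)-U_q(N_p^-)=\frac{e^q}{\sqrt{2p}}\,E\big[N^2-2p;\ N>\sqrt{2p}\big]\le\sqrt{2/p}.$$
Also $U_q(N_p^-)\ge E|N_1^-|$. On symmetric variables, each CVaR in Definition 1(a) is a positive multiple of one of these $U_q$. This proves the first claim. The second holds because $N_p^\pm\to N$ in $\mathcal L^2$. □

## 3 Portfolio Framework

We use the notation of [24]. The risk-free rate is $r_0$. The risky rates $r=(r_1,\dots,r_n)$, with $n\ge3$, have mean $\bar r$ and covariance $\Sigma$. Put $\mathbf e=(1,\dots,1)$ and $m=\bar r-r_0\mathbf e$. A portfolio $x$ has price $x\cdot\mathbf e$, expected excess gain $x\cdot m$, and deviation $f_{\mathcal D}(x)=\mathcal D(x\cdot r)$.

The *basic deviation value* is
$$\bar\delta_{\mathcal D}=\inf\{f_{\mathcal D}(x)\mid x\cdot m=1\}.$$
A minimizer is a *basic fund*, and a *master fund* is a basic fund positively rescaled to price $\pm1$. The basic fund for standard deviation is the Markowitz fund $x_\sigma=\Sigma^{-1}m/(m\cdot\Sigma^{-1}m)$.

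**Basic Assumptions.**

(A1) $r=\bar r+LZ$, where $L$ is invertible and $Z$ has a log-concave density, mean zero and identity covariance.

(A2) $m\neq0$.

Every $r$ with a log-concave density has the form (A1), with $LL^\top=\Sigma$. We use the coordinates
$$w=L^\top x,\qquad \hat m=L^{-1}m.$$
The deviation becomes $\mathcal D(w\cdot Z)$, the standard deviation $|w|$, and the expected excess gain $w\cdot\hat m$. The Markowitz fund is $\hat m/|\hat m|^2$.

Probability statements about directions or subspaces refer to the rotation-invariant distribution, with the law of $Z$ fixed. There are two ways to read them. One may fix the distribution of $r-\bar r$ and draw $m$ from a centered normal prior with covariance proportional to $\Sigma$. Alternatively, one may fix arbitrary means, covariances and supplies, and place the distribution of $Z$ in a random orientation.

We need five known facts.

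(F1) A centered log-concave variable $X$ satisfies $\|X\|_j\le Cj\,\sigma(X)$ and $E|X|\ge2c_0\sigma(X)$, with a universal $c_0\in(0,1)$; see [7]. In particular, $U_q(\pm X)\ge E|X|/2\ge c_0\sigma(X)$ for $q\ge\log2$.

(F2) $\operatorname{Var}g(Z)\le C_P\,E|\nabla g(Z)|^2$, with $C_P=C\log n\ge1$; see [18]. The logarithm has since been removed [4], but we do not need that.

(F3) A log-concave density on $\mathbb R^k$ with covariance $S$ is bounded by $C^k(\det S)^{-1/2}$. This is the slicing theorem [19].

(F4) If $Y$ is a centered log-concave vector with nonsingular covariance $S$, then for every $u$,
$$\big\|S^{-1/2}E[(u\cdot Y)YY^\top]S^{-1/2}\big\|_{HS}\le\sqrt8\,|S^{1/2}u|.$$
See [22, proof of Theorem 1.1] and [2, Corollary A.4].

(F5) If a probability measure $\pi$ has density $e^{-t|z|^2/2}$ times a log-concave function, then $H(\nu|\pi)\ge(t/2)\mathcal W^2(\nu,\pi)$ for all $\nu$, where $H$ is relative entropy; see [29, 6].

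Let $G$ be a standard normal vector in $\mathbb R^n$. The following standard argument turns averages into uniform bounds.

**Proposition 2** (random subspaces). *Let $f\ge0$ be sublinear and $\ell$-Lipschitz on $\mathbb R^n$, and let $F$ be a random $k$-dimensional subspace. If $s>0$ and $\sqrt k+s<\sqrt n$, then with probability at least $1-2e^{-s^2/2}$,*
$$\max_{\theta\in F,\ |\theta|=1}f(\theta)\le\frac{Ef(G)+\ell(\sqrt k+s)}{\sqrt n-\sqrt k-s}.$$

**Proof.** Realize $F$ as the range of an $n\times k$ standard normal matrix $\Gamma$. Chevet's inequality gives $E\max_{|u|=1}f(\Gamma u)\le Ef(G)+\ell\sqrt k$. The maximum is $\ell$-Lipschitz in $\Gamma$, so it exceeds its mean by $\ell s$ with probability at most $e^{-s^2/2}$. The least singular value of $\Gamma$ falls below $\sqrt n-\sqrt k-s$ with at most the same probability. See [12] for these facts. □

We also record how independent noise affects a normal gain.

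**Proposition 3** (independent noise). *Let $\mathcal D$ be $K$-bounded with $\mathcal D(N)=1$. Let $Y$ be centered, log-concave, of variance one, and independent of $N$.*

(a) *$\mathcal D(N+uY)\le1+CKu^2$ for $|u|\le1$.*

(b) *For $\varepsilon\in(0,1]$ there is $\gamma=\gamma(K,\varepsilon)>0$ such that $\mathcal D(\lambda N+uY)\ge|\lambda|+\gamma$ whenever $|\lambda|\le1$ and $|u|\ge\varepsilon$.*

*In particular, there is $c_K>0$ such that*
$$c_K\,\sigma(X)\le\mathcal D(X)\le K\sigma(X)\quad\text{for all log-concave }X. \tag{2}$$

**Proof.** For (a), let $u\ne0$ and let $Y'$ be $Y1_{\{|uY|\le1\}}$ minus its mean. By (F1), $\|Y-Y'\|_2\le C|u|$. The chi-square divergence of $N+uY'$ from $N$ is $E\exp(u^2Y'Y'')-1$, with $Y''$ an independent copy of $Y'$. The exponent is centered and bounded by 4, so the divergence is at most $Cu^4$. It dominates the relative entropy. Hence (F5) gives $\mathcal W(N+uY,N)\le Cu^2$.

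For (b), choose $p$ so large that $b=c_0\varepsilon/\sqrt{2p}$ satisfies $2Ke^{-p/2}\le b/6$. By (1) and (F1), $bN_p^-\preceq uY$. Adding an independent variable preserves convex order, and $\|N-N_p^-\|_2\le2e^{-p/2}$. Therefore
$$\mathcal D(\lambda N+uY)\ge\sqrt{\lambda^2+b^2}-2Kbe^{-p/2}\ge|\lambda|+b^2/6.$$
Taking $\lambda=0$ and $u=\varepsilon=1$ gives (2). □

## 4 Splitting Off a Normal Instrument

Let $\Lambda(y)=\log Ee^{y\cdot Z}$, and let $\kappa_j$ be its $j$th derivative at zero, the $j$th cumulant tensor. Define the seminorm
$$|v|_j=\sup\{|\kappa_j(v,u_2,\dots,u_j)|:\ |u_2|=\dots=|u_j|=1\}.$$
By (F1) and Hölder's inequality, $|v|_j\le C_j|v|$. In a typical direction it is much smaller.

**Proposition 4** (cumulants in a typical direction). *For $j\ge3$, $\ E|G|_j\le C_j\,n^{1/4}(\log n)^{j/2}$.*

**Proof.** All tensor spaces carry the Euclidean norm. Define the symmetric tensor-valued Appell polynomials $P_l$ by
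$$e^{y\cdot z-\Lambda(y)}=\sum_{l\ge0}\frac1{l!}\langle P_l(z),y^{\otimes l}\rangle .$$
Then $EP_l(Z)=0$ for $l\ge1$, and $\partial_i\langle P_l,W\rangle=l\langle P_{l-1},W(e_i,\cdot)\rangle$ for symmetric $W$. Iterating (F2) in the usual way gives
$$\|\langle P_l(Z),W\rangle\|_2\le l!\,C_P^{l/2}\,|W|. \tag{3}$$

Compare coefficients in $\nabla\Lambda(y)=E[Ze^{y\cdot Z-\Lambda(y)}]$. This yields $\kappa_{l+1}W=E[Z\langle P_l(Z),W\rangle]$. Thus $\kappa_{l+1}$, as an operator from tensors of order $l$ to vectors, has norm at most $l!\,C_P^{l/2}$.

Next, $P_2(z)=zz^\top-I$, so
$$\nabla^2\Lambda(y)+\nabla\Lambda(y)\nabla\Lambda(y)^\top-I=E[P_2(Z)e^{y\cdot Z-\Lambda(y)}].$$
For symmetric $W$ of order $l\ge1$, comparison of coefficients gives
$$\kappa_{l+2}W=E[P_2(Z)\langle P_l(Z),W\rangle]-\sum_{i=1}^{l-1}\binom li(\kappa_{i+1}\otimes\kappa_{l-i+1})W.$$
By (3) and the preceding bound, $\kappa_{l+2}$ has norm at most $C_lC_P^{(l+2)/2}$ as an operator from tensors of order $l$ to matrices. Nonsymmetric $W$ are covered by symmetrization.

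Let $M_i$ be the map $u\mapsto\kappa_j(e_i,u,\cdot)$ from vectors to tensors of order $j-2$. With $b=C_jC_P^{j/2}$, the two operator bounds say that
$$\sum_iM_i^\top M_i\le b^2I,\qquad\sum_iM_iM_i^\top\le b^2I.$$
For $M=\sum_iG_iM_i$ we have $|G|_j^4\le\operatorname{tr}(M^\top M)^2$. By Wick's formula, the expectation of this trace is
$$\sum_{i,k}\operatorname{tr}(M_i^\top M_iM_k^\top M_k)+\sum_{i,k}\operatorname{tr}(M_i^\top M_kM_k^\top M_i)+\sum_{i,k}\operatorname{tr}(M_i^\top M_kM_i^\top M_k).$$
Each of the first two sums is at most $nb^4$. The third is at most the second, since $\operatorname{tr}X^2\le\operatorname{tr}XX^\top$. Hence $E|G|_j\le(3n)^{1/4}b$. □

**Definition 2** (splitting directions). *A unit vector $\theta$ is $\eta$-splitting if*
$$\mathcal W\big((y+\lambda\theta)\cdot Z,\ y\cdot Z+\lambda N\big)\le\eta\,|y+\lambda\theta|\quad\text{for all }y\perp\theta,\ \lambda\in\mathbb R.$$

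The vector $y$ may depend on $\theta$ in any way. This uniformity is what allows us to optimize over portfolios.

**Theorem 1** (splitting). *For every $\eta>0$ there is $c>0$ with the following property. Under* (A1), *if $1\le k\le cn$, then with probability at least $1-e^{-cn}$ every unit vector of a random $k$-dimensional subspace is $\eta$-splitting.*

**Proof.** We claim there is $J=J(\eta)$ such that $\theta$ is $\eta$-splitting whenever $|\theta|_j\le1/J$ for $3\le j\le J$.

Suppose not. For each $J$ there are then $Z$, such a $\theta$, a unit vector $y\perp\theta$, and numbers with $\lambda^2+u^2=1$, for which $X_J=\theta\cdot Z$ and $Y_J=y\cdot Z$ satisfy
$$\mathcal W(\lambda X_J+uY_J,\ \lambda N+uY_J)>\eta. \tag{4}$$
By (F1), we can pass to a subsequence along which $(\lambda,u)$ converges and $(X_J,Y_J)$ converges in law, with all moments, to a pair $(X,Y)$. This pair has identity covariance and a finite Laplace transform near zero. All its joint cumulants of order at least three that involve $X$ vanish. So $X$ is standard normal and independent of $Y$. Both variables in (4) then converge in $\mathcal W$ to the same limit, a contradiction.

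Apply Proposition 2 to $|\cdot|_3,\dots,|\cdot|_J$ with $s=c'\sqrt n$, where $c'$ is small in terms of $J$. Then take $c$ much smaller. Since $n\ge1/c$, Proposition 4 gives $|\theta|_j\le1/J$ on the unit sphere of the subspace. The failure probability is at most $2Je^{-c'^2n/2}\le e^{-cn}$. □

Consider now premia of the form
$$\hat m=\hat m_0+s\theta,\qquad s>0,$$
with $\hat m_0$ arbitrary and $\theta$ a random direction. A normal prior with arbitrary mean and covariance proportional to $\Sigma$, as in [5], has this form. Introduce the *auxiliary problem*
$$\text{minimize }\ \mathcal D(w\cdot Z+\lambda N)\quad\text{subject to }\ w\cdot\hat m_0+\lambda s=1.$$
Let $\tilde\delta$ be its value and $(\tilde w,\tilde\lambda)$ a solution, which exists by (2) if $\mathcal D$ is $K$-bounded. This problem does not involve $\theta$.

**Theorem 2** (one fund for the nonsystematic premia). *Given $K$ and $\varepsilon\in(0,1)$, there is $c>0$ with the following property. Under* (A1), *for $n\ge1/c$ and any $\hat m_0$, a random direction $\theta$ satisfies the following with probability at least $1-e^{-cn}$, for all $s>0$ and all $K$-bounded $\mathcal D$:*

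(a) *$\bar\delta_{\mathcal D}\ge(1-\varepsilon)\tilde\delta$;*

(b) *some linear combination of $\tilde w$ and $\theta$ has expected excess gain 1 and deviation at most $(1+\varepsilon)\tilde\delta$.*

**Proof.** Let $\eta$ be small in terms of $K$ and $\varepsilon$. By Theorem 1 and concentration on the sphere, we may assume that $\theta$ is $\eta$-splitting and $|\theta\cdot\hat m_0|\le\eta|\hat m_0|$. Normalize so that $\mathcal D(N)=1$ and $|\hat m_0|^2+s^2=1$. By (2), $c_K\le\tilde\delta\le K$, and the solutions of both problems have norm at most $C_K$.

For $w=y+\lambda\theta$ with $y\perp\theta$, we have
$$|w\cdot\hat m-(y\cdot\hat m_0+\lambda s)|\le\eta|w|,\qquad|\mathcal D(w\cdot Z)-\mathcal D(y\cdot Z+\lambda N)|\le K\eta|w|. \tag{5}$$
Applying (5) to a basic fund and rescaling gives $\tilde\delta\le\bar\delta_{\mathcal D}+C_K\eta$. This proves (a).

For (b), write $\tilde w=y+a\theta$ with $y\perp\theta$, and let $N'$ be another independent standard normal variable. Splitting and convex order give
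$$\tilde\delta\ge\mathcal D(y\cdot Z+aN'+\tilde\lambda N)-C_K\eta\ge\mathcal D(y\cdot Z+\tilde\lambda N)-C_K\eta.$$
By (5), the portfolio $y+\tilde\lambda\theta$ has deviation at most $\tilde\delta+C_K\eta$. Its expected excess gain is $1+(\tilde\lambda-a)\theta\cdot\hat m_0\ge1-C_K\eta$. Rescaling finishes the proof. □

## 5 Estimates for Deep Tails

Approximation in $\mathcal W$ says nothing about very rare events. To reach those, we use the entropic value-at-risk [1],
$$R_q(X)=\sup\{E_QX\mid H(Q|P)\le q\}=\inf_{s>0}\frac{\log Ee^{sX}+q}{s}.$$
We have $R_q(N)=\sqrt{2q}$. For centered $X$, the second formula shows that
$$R_p(X)\le R_q(X)\le(q/p)R_p(X)\quad\text{when }q\ge p. \tag{6}$$

**Proposition 5** (tails and entropy). *If $X$ has a log-concave density and $q>1$, then*
$$R_{q-1-\log q}(X)\le U_q(X)\le R_q(X).$$

**Proof.** Conditioning on an event of probability $e^{-q}$ costs entropy $q$, which gives the upper bound.

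Let $P\{X>z\}=e^{-q}$. The logarithm of the survival function is concave and has a supporting line at $z$ of slope $-\lambda<0$. Hence $X$ is stochastically smaller than $z+(T-q)/\lambda$, with $T$ standard exponential. Direct calculation gives $R_{q-1-\log q}(T)=q$. Thus $R_{q-1-\log q}(X)\le z\le U_q(X)$. □

Let $\mu$ be the law of $Z$, and abbreviate $H(\nu)=H(\nu|\mu)$. For $q\ge1$ define the sublinear functions
$$h_q(w)=R_q(w\cdot Z),\qquad g_q(v)=\sup\{v\cdot w\mid h_q(w)\le1\}.$$
Here $h_q$ is the risk of a given portfolio, while $g_q(v)$ is the best ratio of gain to risk available at premia $v$.

By (F1), $c_0|w|\le h_q(w)\le Cq|w|$. So $h_q$ is $Cq$-Lipschitz and $g_q$ is $C$-Lipschitz. By (6), if $\nu$ has mean $b$, then
$$g_q(b)\le\max\{1,H(\nu)/q\}. \tag{7}$$

An exponential tilt of entropy $q$ can have variance of order $q^2$ in some direction, and this may far exceed $n$. We therefore estimate the sum of its principal standard deviations rather than the trace of its covariance. The first step uses (F4) as a self-concordance property, in the spirit of [21].

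**Proposition 6** (spread of a tilt). *Let $|u|=1$, $0<s\le n$ and $1\le q\le n/\log n$. If $\nu(dz)\propto e^{su\cdot z}\mu(dz)$ has $H(\nu)\le q$, then its covariance $S$ satisfies*
$$\operatorname{tr}S^{1/2}\le n+C\sqrt{qn\log n}.$$

**Proof.** Put $\varphi(t)=\Lambda(tu)$, and let $S(t)$ be the covariance of the tilt with parameter $t$. That tilt is log-concave. By (F4),
$$\frac d{dt}\|\log S(t)\|_{HS}^2=2\big\langle\log S,\ S^{-1/2}S'S^{-1/2}\big\rangle\le2\sqrt{8\varphi''(t)}\,\|\log S(t)\|_{HS}.$$
Thus $\|\log S(s)\|_{HS}\le\sqrt8\int_0^s\sqrt{\varphi''}\,dt$.

We have $\int_0^st\varphi''(t)\,dt=H(\nu)\le q$ and $\varphi'(s)\le h_q(u)\le Cq$. By Cauchy–Schwarz, the integral of $\sqrt{\varphi''}$ up to $\min\{s,1\}$ is at most $C\sqrt q$, and the remainder is at most $\sqrt{q\log n}$. So the eigenvalues $\sigma_1\ge\dots\ge\sigma_n$ of $S^{1/2}$ satisfy
$$\sum_i\log^2\sigma_i\le Cq\log n. \tag{8}$$

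We next show that
$$\sigma_i\le C(1+q/i). \tag{9}$$
Project onto the span of the first $i$ eigenvectors. Let $f=e^{-V}$ be the density of the image of $\mu$, and let $\nu'$ be the image of $\nu$. The function $V$ is convex. Jensen's inequality and the normal bound on entropy give $V(0)\le\int Vf\le Ci$.

Since $f(z)^2\ge f(0)f(2z)$, we have $\int\sqrt f\le2^i/\sqrt{f(0)}\le e^{Ci}$. The entropy inequality applied to $V/2$ then gives $\int V\,d\nu'\le2q+Ci$.

Put $a=1+q/i$. Comparison with the density $a^{-i}f(z/a)$ bounds the differential entropy of $\nu'$ by
$$i\log a+\int V(z/a)\,d\nu'\le i\log a+\frac{2q+Ci}a+\Big(1-\frac1a\Big)V(0)\le i\log a+Ci.$$
By (F3), that entropy is at least $i\log(\sigma_i/C)$. This proves (9).

By (9), the indices $i<q$ contribute at most $Cq\log n\le C\sqrt{qn\log n}$ to $\sum_i\sigma_i$. For the other indices $\sigma_i\le C$, so $\sigma_i\le1+C|\log\sigma_i|$. Now use (8) and Cauchy–Schwarz. □

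**Proposition 7** (normal constants on average). *There is a universal $c_1>0$ such that, for $1\le q\le c_1n/\log n$,*
$$Eh_q(G)\le\Big(1+C\sqrt{\tfrac{q\log n}n}\Big)\sqrt{2qn},\qquad Eg_q(G)\le\Big(1+C\sqrt{\tfrac{q\log n}n}\Big)\sqrt{\frac n{2q}}.$$

The covariance control and the convex comparison in the proof follow [13, 14, 3]. We use them to construct a change of measure whose entropy is close to $q$. That one measure then yields both estimates.

**Proof.** Put $t=2q/n$ and $\delta=60\sqrt{t\log n}$. Choose $c_1$ so that $\delta\le1/2$.

*Step 1: localization.* Let $B_s$ be Brownian motion in $\mathbb R^n$. Stochastic localization [13, 20] is the process
$$\mu_s(dz)=\psi_s(z)\mu(dz)\propto e^{\xi_s\cdot z-s|z|^2/2}\mu(dz),\qquad d\xi_s=dB_s+a_s\,ds,\quad\xi_0=0,$$
where $a_s$ is the mean of $\mu_s$. Let $A_s$ be the covariance of $\mu_s$, and put $T_i=\int(z-a_s)_i(z-a_s)(z-a_s)^\top d\mu_s$. The standard equations are
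$$d\psi_s(z)=\psi_s(z)(z-a_s)\cdot dB_s,\qquad da_s=A_s\,dB_s,\qquad dA_s=\sum_iT_i\,dB_s^i-A_s^2\,ds.$$

Set $y_s=\xi_s-sa_s$ and $H_s=H(\mu_s)$. Then $dy_s=(I-sA_s)\,dB_s$, and
$$\log\psi_s(z)=H_s+y_s\cdot(z-a_s)-\frac s2\big(|z-a_s|^2-\operatorname{tr}A_s\big). \tag{10}$$
Itô's formula for $\psi_s\log\psi_s$, together with (10), gives
$$dH_s=\tfrac12\operatorname{tr}A_s\,ds+\big(A_sy_s-\tfrac s2v_s\big)\cdot dB_s,\qquad(v_s)_i=\operatorname{tr}T_i. \tag{11}$$

*Step 2: the covariance stays near the identity.* Let $\tau$ be the smaller of $t$ and the first time at which $\|A_s-I\|_{op}=\delta$. Up to time $\tau$, (F4) gives
$$\sum_i|T_iu|^2=\Big\|\sum_iu_iT_i\Big\|_{HS}^2\le8(3/2)^3|u|^2=27|u|^2.$$
Thus $\sum_iT_i^2\le27I$ and $|v_s|^2\le27n$.

Let $X_s$ be the martingale part of $A_{s\wedge\tau}-I$. The second derivative of $\operatorname{tr}e^X$ in a symmetric direction $T$ is at most $\operatorname{tr}(e^XT^2)$. Hence $e^{-27\lambda^2s/2}\operatorname{tr}e^{\lambda X_s}$ is a supermartingale for each real $\lambda$.

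The accumulated drift of $A_s$ has norm at most $9t/4\le\delta/2$. The maximal inequality with $\lambda=\pm\delta/(54t)$ therefore yields
$$P\{\tau<t\}\le2n\,e^{-\delta^2/(216t)}\le n^{-10}.$$
Write $\mathcal E=\{\tau=t\}$.

*Step 3: moment estimates.* Put $\bar a=a_\tau+B_t-B_\tau$ and $\bar y=y_\tau+B_t-B_\tau$. The vectors $a_\tau,y_\tau,\bar a,\bar y$ are stochastic integrals with integrands bounded in operator norm by $3/2$. Their $\mathcal L^4$ norms are thus at most $C\sqrt q$. Consequently
$$E[g_q(\bar a);\mathcal E^c]\le C\delta,\qquad E\big[h_q(\bar y)+|y_\tau||a_\tau|;\mathcal E^c\big]\le C\delta q. \tag{12}$$

Itô's isometry gives $E[y_\tau\cdot a_\tau]=E\int_0^\tau\operatorname{tr}(A_s-sA_s^2)\,ds\le2q(1+\delta)$, and also $E|y_{s\wedge\tau}|^2\le sn$. The martingale part of (11), stopped at $\tau$, therefore has second moment at most $Ct^2n\le C\delta^2q^2$. On $\mathcal E$, the accumulated drift in (11) is within $\delta q$ of $q$. We conclude that
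$$E[y_t\cdot a_t;\mathcal E]\le2q(1+C\delta),\qquad E[|H_t-q|;\mathcal E]\le C\delta q. \tag{13}$$

*Step 4: comparison with a normal vector.* Each of $\bar a,\bar y$ is the value at time $t$ of a martingale $M_s=\int_0^s\Gamma\,dB$, with $\Gamma$ bounded, symmetric and at least $(1-\delta)I$.

For finite sublinear $f$, the function $\phi(s,z)=Ef(z+(1-\delta)B_{t-s})$ is convex in $z$. The drift of $\phi(s,M_s)$ is
$$\tfrac12\operatorname{tr}\big[\nabla^2\phi\,(\Gamma^2-(1-\delta)^2I)\big]\ge0.$$
Hence
$$(1-\delta)\sqrt t\,Ef(G)\le\min\{Ef(\bar a),Ef(\bar y)\}. \tag{14}$$

By (7), (12) and (13), $Eg_q(\bar a)\le1+C\delta$. With (14), this proves the estimate for $g_q$.

*Step 5: the estimate for $h_q$.* Fix an outcome in $\mathcal E$, and write $y,a,A$ for $y_t,a_t,A_t$. Suppose $y\ne0$ and put $u=y/|y|$.

The entropy of the tilt of $\mu$ by $e^{su\cdot z}$ is continuous and increasing in $s>0$. It tends to infinity at any finite endpoint of the domain of $\Lambda(su)$, because that domain is open for log-concave laws. So there is a largest $s\le n$ whose tilt $\nu$ has $H(\nu)\le q$, and either $s=n$ or $H(\nu)=q$. Let $b$ and $S$ be the mean and covariance of $\nu$. Then
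$$h_q(u)\le\frac{\Lambda(su)+q}s=u\cdot b+\frac{q-H(\nu)}s\le u\cdot b+\frac qn. \tag{15}$$

Formula (10) gives
$$H(\nu|\mu_t)=H(\nu)-H_t-y\cdot(b-a)+\frac t2\big(|b-a|^2+\operatorname{tr}S-\operatorname{tr}A\big).$$
For any coupling of $\nu$ and $\mu_t$, apply Cauchy–Schwarz to each coordinate in an eigenbasis of $S$. This gives
$$\mathcal W^2(\nu,\mu_t)\ge|b-a|^2+\operatorname{tr}S+\operatorname{tr}A-2\sqrt{1+\delta}\,\operatorname{tr}S^{1/2}.$$
Insert these two relations into (F5). The potentially large terms $|b-a|^2$ and $\operatorname{tr}S$ cancel, leaving
$$y\cdot b\le y\cdot a+q-H_t+t\big(\sqrt{1+\delta}\,\operatorname{tr}S^{1/2}-\operatorname{tr}A\big).$$
By Proposition 6, the last term is at most $C\delta q$. With (15) we obtain
$$h_q(y)\le y\cdot a+|H_t-q|+C\delta q+|y|\,q/n,$$
which is also true if $y=0$. Taking expectations and using (12) and (13) gives $Eh_q(\bar y)\le2q(1+C\delta)$. Now apply (14). □

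## 6 One Fund, Two Funds and Thresholds

Theorem 1 controls the center of the distribution, and Proposition 7 controls the tails. Together they give a comparison that mentions no deviation measure at all.

**Theorem 3** (optimality in convex order). *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Assume* (A1), *and let*
$$1\le p\le cn/\log n,\qquad1\le k\le cn/p.$$
*With probability at least $1-e^{-cn/p}$, every unit vector $\theta$ of a random $k$-dimensional subspace $F$ satisfies*
$$\theta\cdot Z\preceq(1+\varepsilon)N_p^+,\qquad(1-\varepsilon)N_p^-\preceq w\cdot Z\quad\text{for all }w\in\mathbb R^n\text{ with }w\cdot\theta=1. \tag{16}$$

**Proof.** Let $\eta$ be a small multiple of $\varepsilon$, and define $z_q$ by $P\{N>z_q\}=e^{-q}$. Choose $q_0$ so that, for $q\ge q_0$,
$$z_q\ge(1-\eta)\sqrt{2q},\qquad q-1-\log q\ge(1-\eta)q\ge1.$$
Since (16) becomes stronger as $p$ increases, we may assume $p\ge q_0$, at the cost of dividing $c$ by $q_0$.

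Apply Propositions 2 and 7 to $h_q$ and $g_q$ at the levels $q=p(1+\eta)^{-j}\ge1$, $j\ge0$, with $s=\eta\sqrt{n/q}$. For small $c$ we have $\sqrt k\le s$. The total failure probability is at most
$$4\sum_{j\ge0}\exp\big(-\eta^2n(1+\eta)^j/(2p)\big)\le\tfrac12e^{-cn/p},$$
where we used $n/p\ge1/c$. Intermediate levels are covered by (6). Since $w\cdot\theta\le g_q(\theta)h_q(w)$, we obtain, for $\theta$ and $w$ as in (16),
$$R_q(\theta\cdot Z)\le(1+C\eta)\sqrt{2q},\qquad R_q(w\cdot Z)\ge(1-C\eta)\sqrt{2q}\qquad(1\le q\le p). \tag{17}$$
Outside a further event of probability at most $\frac12e^{-cn/p}$, Theorem 1 makes every such $\theta$ splitting with tolerance $\eta e^{-q_0/2}$.

We now verify (1). Because $F=-F$, it suffices to consider upper tails.

For $q\ge q_0$, Proposition 5, (6) and (17) give
$$U_q(\theta\cdot Z)\le(1+C\eta)\sqrt{2q}\,\max\{1,\sqrt{q/p}\}.$$
Since $U_q(N_p^+)\ge z_q\max\{1,z_q/\sqrt{2p}\}$, this is at most $(1+C\eta)U_q(N_p^+)$. With $q'=\min\{q,p\}$, we likewise have
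$$U_q(w\cdot Z)\ge R_{q'-1-\log q'}(w\cdot Z)\ge(1-C\eta)\sqrt{2q'}\ge(1-C\eta)U_q(N_p^-).$$

For $\log2\le q\le q_0$, splitting gives
$$U_q(\theta\cdot Z)\le U_q(N)+\eta\le(1+C\eta)U_q(N_p^+).$$
Writing $w=y+\theta$ with $y\perp\theta$, it also gives
$$U_q(w\cdot Z)\ge U_q(y\cdot Z+N)-\eta|w|\ge U_q(N)-\eta|w|.$$
By (F1), $|w|\le U_q(w\cdot Z)/c_0$. Hence $U_q(w\cdot Z)\ge(1-C\eta)U_q(N_p^-)$ in this range too. □

**Theorem 4** (common one-fund theorem). *Assume* (A1) *and* (A2).

(a) *If $\theta=\hat m/|\hat m|$ satisfies* (16), *then for every deviation measure $\mathcal D$,*
$$(1-\varepsilon)\mathcal D(N_p^-)\,\bar\delta_\sigma\le\bar\delta_{\mathcal D}\le f_{\mathcal D}(x_\sigma)\le(1+\varepsilon)\mathcal D(N_p^+)\,\bar\delta_\sigma.$$

(b) *Given $K$ and $\varepsilon>0$, there is $c>0$ such that, for $1\le p\le cn/\log n$ and all directions of $\hat m$ outside a set of measure at most $e^{-cn/p}$,*
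$$f_{\mathcal D}(x_\sigma)\le(1+\varepsilon)\,\bar\delta_{\mathcal D}$$
*for every $\mathcal D$ that has depth at most $p$ or is $K$-bounded.*

**Proof.** We have $\bar\delta_\sigma=1/|\hat m|$. So (a) follows from (16) by homogeneity and monotonicity in convex order.

For (b), we may replace $p$ by $\max\{p,p_0\}$ for a large $p_0=p_0(K,\varepsilon)$, adjusting $c$ accordingly. Proposition 1 then makes all the relevant tail ratios as close to one as desired. Apply Theorem 3 with $k=1$ and a smaller tolerance, and use (a). □

Convex order is preserved under multiplication by an independent variable. Part (a) therefore remains true for $r=\bar r+VLZ$, where $V>0$ is an independent volatility factor with $EV^2=1$, once $N_p^\pm$ is replaced by $VN_p^\pm$. Such returns can have heavy tails.

We turn to the frontier of risky portfolios. As in [24], let $d(\pi,\zeta)$ be the least deviation at price $\pi$ and expected gain $\zeta$, and let $\hat r_0^-\le\hat r_0^+$ be the thresholds for the risk-free rate. Put
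$$a=\mathbf e\cdot\Sigma^{-1}\mathbf e,\qquad\hat r_\sigma=\frac{\mathbf e\cdot\Sigma^{-1}\bar r}a,\qquad S_0=|L^{-1}(\bar r-\hat r_\sigma\mathbf e)|.$$
The number $\hat r_\sigma$ is the threshold for standard deviation.

**Theorem 5** (two funds and the threshold gap). *Suppose $L^{-1}\mathbf e$ and $L^{-1}\bar r$ span a plane $F$ whose unit vectors all satisfy* (16). *Let $f_{\mathcal D}$ and $\rho_p(\mathcal D)$ be finite, and put $Q=\frac{1+\varepsilon}{1-\varepsilon}\rho_p(\mathcal D)$.*

(a) *For every $(\pi,\zeta)$, the combination of $\Sigma^{-1}\mathbf e$ and $\Sigma^{-1}\bar r$ with price $\pi$ and expected gain $\zeta$ has deviation at most $Q\,d(\pi,\zeta)$.*

(b) *Both thresholds satisfy $|\hat r_0^\pm-\hat r_\sigma|\le S_0\sqrt{(Q^2-1)/a}$.*

**Proof.** All portfolios $w$ with given $(\pi,\zeta)$ have the same projection $v$ on $F$, and $v$ is the combination named in (a). Since $w\cdot v=|v|^2$, (16) gives
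$$b|v|\le d(\pi,\zeta)\le\mathcal D(v\cdot Z)\le Qb|v|,\qquad b=(1-\varepsilon)\mathcal D(N_p^-).$$
This proves (a). It also shows that $d(0,1)\ge b/S_0$.

Let $\hat r$ be either threshold. By [24, Theorem 5(c)], the vector $d(0,1)(-\hat r,1)$ is a subgradient of $d$ at $(0,1)$. So $d(0,1)(\zeta-\hat r\pi)\le d(\pi,\zeta)$ for all $(\pi,\zeta)$.

Take the price and expected gain of $v=L^{-1}(\bar r-\hat r\mathbf e)$. Then $\zeta-\hat r\pi=|v|^2$, and we get $|v|\le QS_0$. Finally, $|v|^2=S_0^2+a(\hat r-\hat r_\sigma)^2$. □

Theorem 3 with $k=2$ supplies the hypothesis for typical planes. For the measures in Theorem 4(b), $Q$ can be taken arbitrarily close to one.

## 7 Market Equilibrium

Equilibrium premia are endogenous, so they cannot be assumed typical. We put the assumption on the supply instead.

In this section holdings are counted in shares. The vector of payoffs is its mean plus $LZ$, with covariance $\Sigma$. The vector $m$ consists of expected payoffs minus $1+r_0$ times prices. Let $x^M\ne0$ be the market portfolio.

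By an *equilibrium* we mean a vector $m\ne0$ together with finitely many holdings $x^j$ that sum to $x^M$, each a nonnegative multiple of a basic fund for a measure $\mathcal D_j$. This is the form of demand derived in [24]. Conditions for existence are given in [25].

Define the classical pricing errors by
$$\alpha=m-(m\cdot x^M)\,\frac{\Sigma x^M}{x^M\cdot\Sigma x^M}.$$
The CAPM is the statement $\alpha=0$.

**Theorem 6** (CAPM with diverse deviation measures). *Given $K$ and $\varepsilon\in(0,1)$, there is $c>0$ with the following property. Let $Z$ be as in* (A1), *with $n\ge1/c$. For all directions of $L^\top x^M$ outside a set of measure at most $e^{-cn}$, every equilibrium with $K$-bounded measures satisfies:*

(a) *$\alpha\cdot\Sigma^{-1}\alpha\le\varepsilon^2\,m\cdot\Sigma^{-1}m$;*

(b) *the payoff of every nonzero holding has correlation at least $1-\varepsilon$ with that of $x^M$.*

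**Proof.** Normalize so that $\theta=L^\top x^M$ and $\hat m$ are unit vectors and $\mathcal D_j(N)=1$. By Theorem 1, we may assume that $\theta$ is $\eta$-splitting, with $\eta$ as small as needed.

Put $f_j(w)=\mathcal D_j(w\cdot Z)$. Splitting and convex order give $f_j(w)\ge|w\cdot\theta|-K\eta|w|$. By (2), it follows that
$$f_j(w)\ge(1-C_K\eta)|w\cdot\theta|.$$

Let $s_j=\max_{w\ne0}\hat m\cdot w/f_j(w)$. The holdings $w^j=L^\top x^j$ satisfy $\hat m\cdot w^j=s_jf_j(w^j)$, and they sum to $\theta$. Therefore
$$\hat m\cdot\theta\ge(1-C_K\eta)\min_js_j>0.$$

Write $\hat m=a\theta+by$, with $y\perp\theta$ a unit vector and $b\ge0$. For an index minimizing $s_j$ and for $0<u\le1$, splitting and Proposition 3(a) give
$$a+ub\le s_jf_j(\theta+uy)\le\frac{a\,(1+CKu^2+2K\eta)}{1-C_K\eta}.$$
Taking $u=\sqrt\eta$ yields $b\le C_K\sqrt\eta$. Since $L^{-1}\alpha=by$, this proves (a).

Now let $w=\lambda\theta+uy'$ be the unit vector along any nonzero $w^j$, where $y'\perp\theta$ is a unit vector. By optimality,
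$$\frac{\hat m\cdot w}{f_j(w)}\ge\frac a{f_j(\theta)}\ge1-C_K\sqrt\eta.$$
Hence $f_j(w)\le\lambda+C_K\sqrt\eta$. By (2), this forces $\lambda>0$.

If $|u|\ge\varepsilon$, Proposition 3(b) would give $f_j(w)\ge\lambda+\gamma-K\eta$, which is impossible for small $\eta$. So the correlation $\lambda$ is at least $\sqrt{1-\varepsilon^2}\ge1-\varepsilon$. □

## 8 Example with No Common Fund at Depth of Order $n/\log n$

The depth in Theorem 4 cannot be increased in order, even if the Markowitz fund is replaced by another portfolio. Sufficiently far into the tail, the bounded loss of a single instrument is worth more than diversification.

**Theorem 7** (sharpness of the depth). *Let the coordinates of $Z$ be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $\hat m=\theta$ be a random direction. Fix $M\ge1$ and $A>3M^2/2$, and put*
$$p=An/\log n,\qquad\mathcal D(X)=\mathrm{CVaR}_{e^{-p}}(X-EX).$$
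*With probability tending to one as $n\to\infty$, no portfolio with expected excess gain 1 is within a factor $M$ of optimal for both $\sigma$ and $\mathcal D$.*

**Proof.** All $o(1)$ terms tend to zero in probability. We have $\max_i|\theta_i|=(1+o(1))\sqrt{2\log n/n}$. Investing only in the maximizing coordinate gives
$$\bar\delta_{\mathcal D}\le\frac{\sqrt3}{\max_i|\theta_i|}=(1+o(1))\sqrt{\frac{3n}{2\log n}}.$$

Put $q=p-1-\log p$. Let $\theta'$ retain the coordinates of $\theta$ that exceed $1/\sqrt{3q}$ in absolute value, and be zero elsewhere. Then
$$E|\theta'|^2\le3qn\,E\theta_1^4\le9q/n\to0.$$

Set $b=\sqrt q\,(\theta-\theta')$. The function $\prod_i(1+b_iz_i)$ is a probability density relative to $\mu$. It has mean $b$ and relative entropy at most $|b|^2\le q$.

A portfolio within a factor $M$ of optimal for $\sigma$ has $w\cdot\theta=1$ and $|w|\le M$. By symmetry and Proposition 5,
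$$\mathcal D(w\cdot Z)=U_p(w\cdot Z)\ge w\cdot b\ge\sqrt q\,(1-M|\theta'|)=(1-o(1))\sqrt{An/\log n}.$$
The ratio to $\bar\delta_{\mathcal D}$ is thus at least $(1-o(1))\sqrt{2A/3}$, uniformly in $w$. Since $\sqrt{2A/3}>M$, the proof is complete. □

## 9 Conclusions

In a large log-concave market with typical premia, the choice of deviation measure mainly determines how much risk an investor perceives. The Markowitz fund remains nearly optimal for all measures of depth $o(n/\log n)$ and for all uniformly bounded ones, and this order of depth cannot be improved. Under the corresponding typicality assumptions, the two-fund theorem and the single threshold return in approximate form, as does the CAPM for uniformly bounded measures. For those measures, Theorem 2 shows that different funds are needed only to deal with the systematic part of the premia.
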